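# Communication Lower Bounds and a Hybrid Algorithm for Multi-TTM Computation without Atomicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple Tensor-Times-Matrix (Multi-TTM) multiplies a $d$-way tensor by a matrix in every mode. The known parallel communication lower bound holds only for atomic algorithms, and other algorithms can beat it. We prove lower bounds without atomicity, for Tucker compression and decompression with the larger tensor evenly distributed. They apply to every algorithm whose messages and outputs are twice continuously differentiable functions of local data. A version in bits applies to randomized algorithms with a fixed message schedule over large prime fields. When the dimensions and the number $P$ of processors are powers of two, a hybrid algorithm attains our bound up to a factor depending on $d$ and an additive term $O(dr_{\max}^2)$, where $r_{\max}$ is the largest core dimension. For cubical tensors of sides $N\ge R$, this determines the optimal cost to within a constant factor for all such $P\le N^d/R^2$. For each $d\ge3$ there are sizes at which the optimum is $R^{\sqrt{2d}+O(1)}$, while load balanced atomic algorithms and classical TTM-in-Sequence algorithms need $\Omega(R^d)$ words. Below an explicit threshold on $P$, the cubical atomic bound survives the removal of atomicity with an additive loss of only $dR^2$.

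## 1. Introduction

A Tucker decomposition represents an $n_1\times\cdots\times n_d$ tensor by an $r_1\times\cdots\times r_d$ core and $d$ factor matrices. Forming the core from the full tensor is a Multi-TTM computation, and so is recovering the full tensor from the core.

Al Daas, Ballard, Grigori, Kumar, and Rouse [2] determined the communication cost of *atomic* Multi-TTM algorithms to within a constant factor. In such an algorithm, each product of one tensor entry and $d$ matrix entries is formed on a single processor. The usual TTM-in-Sequence method, which applies one matrix at a time, is not atomic, and they observed that it sometimes communicates less than their lower bound. They proposed hybrids of the two methods as a topic for further work. Their results leave open how much communication the problem itself requires.

We answer this question up to a constant factor and an additive term that depends only on the largest core dimension. Write $n_S=\prod_{i\in S}n_i$, and similarly $r_S$ and $p_S$, and let $\bar S$ be the complement of $S$ in $\{1,\dots,d\}$. The governing quantity is

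$$
\Phi=\min_{\substack{S\subseteq\{1,\dots,d\}\\ p_i\ge1\ (i\in S),\ p_S\le P}}\left[\ \sum_{i\in S}\Big(\frac{n_ir_i}{p_i}-\frac{n_ir_i}{P}\Big)+r_S\max\Big\{1,\frac{n_{\bar S}\,p_S}{P}\Big\}\right],
\tag{1.1}
$$

where the $p_i$ are real. The bracket measures the cost of contracting the modes in $S$ together while the large tensor stays in place.

Throughout, $r_i\le n_i$ and the large tensor is evenly distributed. The latter assumption replaces the computational load balance required in [2]. We call an algorithm *smooth* if its messages and outputs are $C^2$ functions of local data (Definition 3.1). This class allows intermediate tensors, recomputation, fast matrix multiplication, and coded messages. Our contributions are the following.

- For fixed $d$, every smooth algorithm communicates $\Omega(\Phi)$ words, for all shapes and all $P\ge2$ (Theorem 4.5). A corresponding bound in bits holds over large prime fields, with arbitrary local computation and a fixed message schedule.
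- When the dimensions and $P$ are powers of two, a hybrid algorithm communicates $O(d(\Phi+r_{\max}^2))$ words (Theorem 5.2). It is optimal to within a constant factor whenever $\Phi\ge r_{\max}^2$. It is also optimal whenever the $r_i$ are comparable and each processor owns at least $r_{\max}^2$ entries of the large tensor.
- If each $r_i$ is at most the product of the others, we obtain a second lower bound with explicit constants (Theorem 4.6). Under an explicit condition on $P$, it extends the bound of [2] to all smooth algorithms at an additive loss of $\sum_i r_i^2$.
- For cubical tensors with $d\ge3$, the hybrid algorithm can communicate polynomially less than both earlier approaches (Corollary 6.2).

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 proves the lower bounds, and Section 5 gives the algorithm. Section 6 compares the approaches on cubical tensors, and Section 7 lists what remains open.

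## 2. Related Work

Most communication lower bounds in numerical linear algebra concern a prescribed set of scalar operations. Examples are the bounds for classical matrix multiplication [3, 13], loop nests [9], MTTKRP [6], and nested bilinear algorithms [14]. The atomic bound of [2] is of this kind, and it is the closest result to ours. A recent bound for the two products in a Nyström approximation [4] assumes classical multiplication and a random matrix that need not be communicated. On the algorithmic side, TuckerMPI [5] uses TTM-in-Sequence, and Minster, Li, and Ballard [17] compare in-sequence and all-at-once implementations.

Gupta, Suomela, and Vahidi [12] prove bounds for a single rectangular matrix product without prescribing the arithmetic. They separate heavy from light rows and use random permutations to avoid the entries that a processor owns. Both devices have counterparts in Section 4.

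We also borrow three general techniques.

- The mixed Hessian bound for real-valued messages is due to Abelson [1].
- Its analogue in bits combines the character-sum method for the inner product [8] with the relation between Jacobian rank and entropy [10].
- Replacing a set by a down-set without increasing a generic rank is the idea of shifting [15]. Kalai, Nevo, and Novik [16] use shifting for a rigidity problem closely related to low-rank matrix completion.

The new steps are to shift the data layouts of the tensor and the matrices simultaneously, to count the points of the resulting down-set, and to match the count with an algorithm.

## 3. Notations and Preliminaries

Let $[k]=\{1,\dots,k\}$. We assume that $d\ge2$, that $1\le r_i\le n_i$, and that $P\ge2$ divides $n$, where

$$
n=n_1\cdots n_d,\qquad r=r_1\cdots r_d,\qquad m=n/P.
$$

Empty products equal $1$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d$. The *cubical* case is $n_i=N$ and $r_i=R$ for all $i$.

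Let $\mathcal X$ be an $n_1\times\cdots\times n_d$ tensor, $\mathcal Z$ an $r_1\times\cdots\times r_d$ tensor, and $\mathbf A^{(i)}$ an $n_i\times r_i$ matrix. *Compression* and *decompression* compute, respectively,

$$
\mathcal Y=\mathcal X\times_1\mathbf A^{(1)\mathsf T}\cdots\times_d\mathbf A^{(d)\mathsf T}
\qquad\text{and}\qquad
\mathcal T=\mathcal Z\times_1\mathbf A^{(1)}\cdots\times_d\mathbf A^{(d)}.
$$

Put $\theta=(\mathcal Z,\mathbf A^{(1)},\dots,\mathbf A^{(d)})$. The two problems share the polynomial

$$
\Psi(\mathcal X,\theta)=\langle\mathcal Z,\mathcal Y\rangle=\langle\mathcal X,\mathcal T(\theta)\rangle .
$$

In compression, $\mathcal Z$ is an auxiliary variable that we regard as distributed like the output. In decompression, $\mathcal X$ plays this role.

### 3.1. Parallel Computation Model

The $P$ processors have unlimited private memories and a fully connected network. Every input entry starts on exactly one processor, every output entry is assigned to exactly one processor, and this layout is fixed in advance. Each processor owns $m$ entries of the large tensor, in arbitrary positions. The core and the matrices may be distributed in any way. Some balance assumption is needed, since otherwise one processor could own everything.

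The cost $W$ is the maximum, over processors, of the number of words sent plus the number received. This is the quantity bounded below in [2]. The bandwidth cost along the critical path is at least $W/2$.

**Definition 3.1.** An algorithm on real words is *smooth* if the following holds on some nonempty open set of inputs. The algorithm is correct, and it follows one fixed sequence of sends and receives. Each word that a processor sends or outputs is a $C^2$ function of its own inputs and the words it has already received.

Every program of arithmetic operations with a fixed communication schedule is smooth.

**Definition 3.2.** A *digital* algorithm has inputs and outputs in $\mathbb F_q$, for a prime $q\ge2dn$, and sends bit strings. The order, endpoints, and lengths of the messages are fixed in advance. Local computation is arbitrary and may use shared randomness. On each input, the whole output is correct with probability at least $2/3$.

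### 3.2. Existing Results

The first two results are needed only for comparison. Define $D=(r+\sum_in_ir_i)/P$ and

$$
A=\min\Big\{\sum_ix_i:\ 0\le x_i\le n_ir_i,\ \prod_ix_i\ge mr\Big\}.
\tag{3.1}
$$

A closed form for $A$ is given in [2]. In the cubical case, $A=dRm^{1/d}$.

**Theorem 3.3** ([2]). *A computationally load balanced atomic algorithm that starts and ends with one copy of the data has $W\ge\mathrm{LB}$, where*

$$
\mathrm{LB}=\begin{cases}A+r-D&\text{if }P<n/r,\\ A+2\sqrt{mr}-m-D&\text{if }P\ge n/r.\end{cases}
$$

Note that $\mathrm{LB}\le A+r-D$ for all $P$. Feasibility in (3.1) forces $x_i\ge n_ir_i/P$, so $\mathrm{LB}\ge r/2$ when $P<n/r$.

**Lemma 3.4** ([3]). *Let $a\ge b\ge c$ and $a/b\le P\le ab/c^2$. A load balanced classical multiplication of an $a\times b$ matrix by a $b\times c$ matrix, starting and ending with one copy of the data, communicates at least $2c\sqrt{ab/P}-(ac+bc)/P$ words.*

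Appendix A uses two standard facts. A nonzero polynomial of degree $e$ over $\mathbb F_q$ vanishes on at most a fraction $e/q$ of all points [18]. A system of $k$ equations of degree at most $e$ in $k$ unknowns has at most $e^k$ isolated solutions over an algebraically closed field (Bézout's inequality [11]).

## 4. Lower Bounds for Multi-TTM

We first bound a processor's communication by the rank of a Jacobian. We then show that the rank does not increase when the processor's entries are pushed into a corner of the tensor. In that position, the rank can be bounded by counting points.

### 4.1. From Communication to Rank

Let $K=\mathbb R$ for smooth algorithms and $K=\overline{\mathbb F}_q$ for digital ones. For a set $F$ of positions in $\mathcal T$ and a set $E$ of positions in $\theta$, define

$$
\rho(F,E)=\max_\theta\ \operatorname{rank}\Big[\frac{\partial\mathcal T_g}{\partial\theta_e}\Big]_{g\in F,\ e\in E},
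$$

where $\theta$ has entries in $K$. Since $K$ is infinite, $\rho(F,E)$ is the largest order of a minor that is a nonzero polynomial.

For a processor $\pi$, let $F_\pi$ be the positions of the large tensor that it owns. Let $E_\pi$ be the positions of $\theta$ that it does *not* own. Set

$$
\kappa=\max_\pi\rho(F_\pi,E_\pi).
$$

**Lemma 4.1.** *A smooth algorithm for compression or decompression has $W\ge\kappa$. In a digital algorithm, some processor sends and receives at least $\kappa\log_2\frac q{d+1}-5$ bits in total.*

*Proof.* The digital case is in Appendix A. For the smooth case we follow [1]. Fix a processor $\pi$ and merge all the others into a second party. Let $u$ be the variables of $\Psi$ owned by $\pi$, and let $v$ be the rest.

List the words exchanged by the two parties in causal order as $w_1,\dots,w_t$. Each has the form $w_s=\mu_s(u,w_{<s})$ or $w_s=\mu_s(v,w_{<s})$. Each party can pair its outputs with its auxiliary variables, so

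$$
\Psi(u,v)=f(u,w)+f'(v,w)
$$

for $C^2$ functions $f$ and $f'$. Fix a base point whose input lies in the open set of Definition 3.1. Treating $w$ as an independent variable, put

$$
L(u,v,w)=f+f'+\sum_s\lambda_s(\mu_s-w_s).
$$

Choose the constants $\lambda_t,\dots,\lambda_1$, in that order, so that $\partial_wL=0$ at the base point. We have $\Psi(u,v)=L(u,v,w(u,v))$. Also $\partial_u\partial_vL=0$, because no term of $L$ contains both $u$ and $v$.

Suppose that $(\partial_u\mu_s)\xi=0$ for every word that $\pi$ sends, and $(\partial_v\mu_s)\eta=0$ for every word that it receives. By induction on $s$, the derivative of $w(u,v)$ vanishes in the directions $(\xi,0)$ and $(0,\eta)$. The chain rule and $\partial_wL=0$ now give

$$
\xi^{\mathsf T}(\partial_u\partial_v\Psi)\,\eta=\xi^{\mathsf T}(\partial_u\partial_vL)\,\eta=0.
$$

The vectors $\xi$ and $\eta$ range over subspaces whose codimensions sum to at most $t$. Hence $\partial_u\partial_v\Psi$ has rank at most $t$.

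This matrix contains the block $\partial^2\Psi/\partial\mathcal X_g\partial\theta_e=\partial\mathcal T_g/\partial\theta_e$ with $g\in F_\pi$ and $e\in E_\pi$. A nonzero polynomial does not vanish on an open set, so we may choose the base point to give this block rank $\rho(F_\pi,E_\pi)$. ∎

### 4.2. Reduction to Down-Sets

A set $G\subseteq[n_1]\times\cdots\times[n_d]$ is a *down-set* if decreasing a coordinate of a point of $G$ gives another point of $G$. For such a set and for $r_i<j\le n_i$, define

$$
c_0=\big|G\cap([r_1]\times\cdots\times[r_d])\big|,\qquad
c_i(j)=\big|\{g\in G:\ g_i=j,\ g_k\le r_k\text{ for all }k\ne i\}\big|.
$$

The function $c_i(j)$ is nonincreasing in $j$. For a given processor, let $\omega_0$ be the fraction of the core that it owns, and let $\omega_i$ be its fraction of $\mathbf A^{(i)}$. Each of these fractions averages to $1/P$ over the processors.

**Lemma 4.2.** *For every processor there are a down-set $G$ with $|G|=m$ and nonincreasing sequences $o_i(j)\in\{0,\dots,r_i\}$ with $\sum_{j=1}^{n_i}o_i(j)=\omega_in_ir_i$ such that*

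$$
\kappa\ge(1-\omega_0)c_0+\sum_{i=1}^d\ \sum_{j>r_i}\min\{c_i(j),\ r_i-o_i(j)\}.
\tag{4.1}
$$

*Proof.* Fix a mode $i$ and indices $j<j'$. Define a *shift* $(F,E)\mapsto(F',E')$ by the following simultaneous moves.

- A point of $F$ with $i$th coordinate $j'$ has that coordinate changed to $j$, unless the resulting point is already in $F$.
- A position $(j,k)$ of $\mathbf A^{(i)}$ in $E$ moves to $(j',k)$, unless that position is already in $E$.

We claim that $\rho(F',E')\le\rho(F,E)$. Consider the bilinear form $\mathcal B_\theta(\xi,\eta)=\langle\xi,\mathcal T'(\theta)\eta\rangle$, where $\mathcal T'$ is the Jacobian. Let an invertible matrix $M$ act on $\theta$ and on $\eta$ by left multiplication of the $i$th matrix. Since $\mathcal T(M\theta)=\mathcal T(\theta)\times_iM$, we have

$$
\mathcal B_{M\theta}(\xi\times_iM^{-\mathsf T},\,M\eta)=\mathcal B_\theta(\xi,\eta).
\tag{4.2}
$$

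Write $\delta$ for coordinate unit vectors, and take $M=I-t^{-1}\delta_{j'}\delta_j^{\mathsf T}$ with $t\ne0$. Let $U$ and $V$ be the coordinate subspaces of $F$ and $E$.

The space $U\times_iM^{-\mathsf T}$ has a basis consisting of $\delta_g$ for each unmoved $g\in F$, and $\delta_{g'}+t\delta_g$ for each $g$ moved to $g'$. The space $MV$ has a basis consisting of $\delta_e$ for each unmoved $e\in E$, and $\delta_{e'}-t\delta_e$ for each $e$ moved to $e'$.

In these bases, the matrix of $\mathcal B_\theta$ is polynomial in $t$. At $t=0$ it is the Jacobian block for $(F',E')$. Choose $\theta$ attaining $\rho(F',E')$. For all but finitely many $t$, the matrix then has rank at least $\rho(F',E')$. By (4.2), its rank for $t\ne0$ is that of $\mathcal B_{M^{-1}\theta}$ on $U\times V$, which is at most $\rho(F,E)$. This proves the claim.

Start from $(F_\pi,E_\pi)$ and shift repeatedly. Consider the sum of all coordinates of points of $F$ and all row indices of matrix positions outside $E$. Every nontrivial shift decreases this sum, so the process stops. At that point $F$ is a down-set $G$, and in each matrix column the positions outside $E$ form an initial segment. Let $o_i(j)$ count the positions outside $E$ in row $j$ of $\mathbf A^{(i)}$. These sequences have the stated properties. The core positions in $E$ have not changed.

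Now evaluate the Jacobian at a point where each $\mathbf A^{(i)}$ is an $r_i\times r_i$ permutation matrix above a block of zeros. Keep the Jacobian rows indexed by the points counted in $c_0$ and in the $c_i(j)$. Keep the columns in $E$ that belong to $\mathcal Z$ or to a row $j>r_i$ of some $\mathbf A^{(i)}$. The resulting submatrix is block diagonal.

- The points counted in $c_0$ meet only the columns of $\mathcal Z$. At each such point, $\mathcal T$ equals a different entry of $\mathcal Z$. For independent uniformly random permutations, that entry lies in $E$ with probability $1-\omega_0$. Some choice of permutations therefore gives this block rank at least $(1-\omega_0)c_0$.
- The points counted in $c_i(j)$ meet only the columns from row $j$ of $\mathbf A^{(i)}$. This block has size $c_i(j)\times(r_i-o_i(j))$, and its entries are distinct entries of $\mathcal Z$.

For generic $\mathcal Z$, all blocks of the second kind have full rank. Adding the ranks gives (4.1). ∎

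**Lemma 4.3.** *We have $\kappa\ge r/(2P)$. For every processor, the set $G$ of Lemma 4.2 satisfies $c_0\le(1+2P\omega_0)\kappa$.*

*Proof.* The slices of a down-set are nested, so restricting mode $i$ to $[r_i]$ retains at least a fraction $r_i/n_i$ of its points. Hence $c_0\ge mr/n=r/P$. Applying (4.1) to a processor with $\omega_0\le1/P\le1/2$ gives the first claim. For any processor, (4.1) gives $c_0\le\kappa+\omega_0r$, and the second claim follows. ∎

We next bound the size of $G$. Call integers $\beta_i\in[r_i,n_i]$ *admissible* if $c_i(j)<r_i$ for all $j>\beta_i$. Given admissible integers, put

$$
b_i=\beta_i-r_i,\qquad \ell_i=\sum_{j>\beta_i}c_i(j),\qquad S(g)=\{i:\ r_i<g_i\le\beta_i\}.
$$

A mode $i$ is *far* for $g$ if $g_i>\beta_i$.

**Lemma 4.4.** *Let $G$ be a down-set and let the $\beta_i$ be admissible.*

1. *Every $g\in G$ satisfies $r_{S(g)}\le c_0$ and has at most one far mode. If $i$ is far for $g$, then $r_{S(g)}<r_i$.*
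2. *Among the points $g\in G$ with $S(g)=S$, at most $c_0b_S/r_S$ have no far mode, and at most $\ell_ib_S/r_S$ have far mode $i$.*

*Proof.* Since $G$ is a down-set, $c_0\ge\prod_k\min\{g_k,r_k\}\ge r_{S(g)}$. If $i$ is far, then

$$
r_i>c_i(g_i)\ge\prod_{k\ne i}\min\{g_k,r_k\}.
$$

The product is at least $r_{S(g)}$. It is also at least $r_k$ for any other far mode $k$. Two far modes would thus give $r_i>r_k>r_i$, which proves part 1.

For part 2, let $H$ be the projection onto the modes $\bar S$ of the points being counted. There are at most $|H|b_S$ such points. The set $H\times\prod_{k\in S}[r_k]$ lies in $G$. Its points are counted by $c_0$ in the first case and by $\ell_i$ in the second. So $|H|r_S$ is at most $c_0$ or $\ell_i$, respectively. ∎

### 4.3. Communication Lower Bounds

**Theorem 4.5.** *There is a constant $\varepsilon_d>0$ with the following property. Let $r_i\le n_i$ and $P\ge2$, and let the large tensor be evenly distributed. Then every smooth algorithm for compression or decompression has*

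$$
W\ge\varepsilon_d\,\Phi .
$$

*In every digital algorithm, some processor sends and receives at least $\varepsilon_d\Phi\log_2\frac q{d+1}-5$ bits in total.*

*Proof.* By Lemma 4.1, it suffices to show that $\Phi\lesssim\kappa$. Call mode $i$ *heavy* if

$$
n_i/P\ge100\,(r_i+\kappa/r_i),
$$

and *light* otherwise.

*Step 1: choosing a processor.* If there are at least two heavy modes, let $a$ and $a'$ be two of them with the smallest values of $r_i$, ordered so that $r_a\le r_{a'}$. By averaging, some processor satisfies

$$
\omega_a+\omega_{a'}+\frac1{10(d+1)}\sum_{i=0}^d\omega_i\le\frac{2.1}P .
$$

If there are fewer than two heavy modes, omit the first two terms. In either case all $\omega_i\lesssim1/P$. Apply Lemma 4.2 to this processor. Lemma 4.3 gives $c_0\lesssim\kappa$.

*Step 2: choosing thresholds.* Let

$$
t_i=\big\lfloor\max\{r_i,\ 1.2\,\omega_in_i\}\big\rfloor,\qquad
\beta_i=\min\{n_i,\ t_i+\lfloor6\kappa/r_i\rfloor\}.
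$$

Monotonicity gives $o_i(j)\le\omega_in_ir_i/j$, so $o_i(j)\le5r_i/6$ for $j>t_i$. It follows from (4.1) that

$$
\sum_i\sum_{j>t_i}\min\{c_i(j),r_i\}\le6\kappa .
$$

If $c_i(j)\ge r_i$ for some $j>\beta_i$, then more than $6\kappa/r_i$ terms of this sum equal $r_i$, which is impossible. So the $\beta_i$ are admissible, and $\sum_i\ell_i\le6\kappa$. Since $\beta_i\le1.2\,\omega_in_i+6(r_i+\kappa/r_i)$, we have

$$
\beta_i\le\Big(1.2\,\omega_i+\frac{0.06}P\Big)n_i\lesssim\frac{n_i}P\quad(i\text{ heavy}),
\qquad
\beta_i\lesssim r_i+\frac{\kappa}{r_i}\quad(i\text{ light}).
\tag{4.3}
$$

*Step 3: choosing $S$.* We claim that, for at least $m/10$ points $g\in G$, the set $S(g)$ contains at most one heavy mode. This needs proof only if $a$ and $a'$ exist.

By (4.3), $\beta_a/n_a+\beta_{a'}/n_{a'}\le2.64/P$. The number of points with $g_a\le\beta_a$ and $g_{a'}\le\beta_{a'}$ is therefore at most $n(1.32/P)^2$, which is less than $0.9m$ because $P\ge2$. Every other point of $G$ has $a$ or $a'$ as a far mode. For such a point, Lemma 4.4 gives $r_k<r_{a'}$ for all $k\in S(g)$. The only heavy mode that can lie in $S(g)$ is then $a$, and the claim follows.

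Consequently, some $S$ with at most one heavy mode equals $S(g)$ for at least $m/(10\cdot2^d)$ points. Lemma 4.4 gives the first two inequalities below, and the third holds because these points lie in a box of size $\beta_Sn_{\bar S}$:

$$
r_S\lesssim\kappa,\qquad m\lesssim\kappa\,\frac{\beta_S}{r_S},\qquad m\lesssim\beta_S\,n_{\bar S}.
\tag{4.4}
$$

Delete from $S$ every light mode with $r_i^2>\kappa$. Such a mode has $\beta_i\lesssim r_i$ and $\beta_i\le n_i$, so (4.4) remains true. Each light mode left in $S$ has $r_i\beta_i\lesssim\kappa$.

*Step 4: a feasible point of (1.1).* Set $p_i=n_i/\beta_i\ge1$ for the light modes in $S$. Set $p_i=P$ for the heavy mode, if there is one. By (4.3) and (4.4),

$$
p_S\lesssim n_S/\beta_S\lesssim P .
$$

If $p_S>P$, decrease the light $p_i$, keeping each at least $1$, until $p_S=P$. This is possible because $S$ has at most one heavy mode. Each $p_i$ changes by a factor bounded in terms of $d$.

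The heavy mode contributes $0$ to the sum in (1.1). Each light mode contributes at most $n_ir_i/p_i\lesssim r_i\beta_i\lesssim\kappa$. Finally, (4.4) gives $r_S\lesssim\kappa$ and

$$
r_Sn_{\bar S}\,p_S/P\lesssim m\,r_S/\beta_S\lesssim\kappa .
$$

Thus $\Phi\lesssim\kappa$. ∎

The next theorem keeps the leading constants. It uses a variant of (3.1), with $A'=\infty$ if the problem is infeasible:

$$
A'=\min\Big\{\sum_ix_i:\ 0\le x_i\le n_ir_i,\ \sum_kr_k^2\prod_{i\ne k}x_i\ge mr\Big\}.
\tag{4.5}
$$

We assume that $r_i\le r/r_i$ for all $i$. The multilinear rank of every nonzero tensor satisfies this condition.

**Theorem 4.6.** *Under the assumptions of Theorem 4.5, suppose also that $r_i^2\le r$ for all $i$. Then every smooth algorithm has*

$$
W\ge\min\big\{A+r,\ \max\{A,A'\}\big\}-D-\sum_ir_i^2 .
$$

*In particular, $W\ge\mathrm{LB}-\sum_ir_i^2$ whenever $A'\ge A+r$.*

*Proof.* Choose a processor that owns at most $D$ entries of the core and the matrices together, and apply Lemma 4.2. Take the smallest admissible $\beta_i$, so that $c_i(j)\ge r_i$ for $r_i<j\le\beta_i$. Since $\min\{c,r_i-o\}\ge\min\{c,r_i\}-o$, inequality (4.1) gives

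$$
\kappa+D\ge c_0+\sum_i(r_ib_i+\ell_i).
$$

Put $\gamma_i=r_i+b_i+\ell_i/r_i$ and $x_i=r_i\gamma_i$. We have $\ell_i\le r_i(n_i-\beta_i)$, so $x_i\le n_ir_i$. The last inequality becomes

$$
\kappa+D+\sum_ir_i^2\ge c_0+\sum_ix_i .
\tag{4.6}
$$

Classify the points of $G$ by $S(g)=S$ and by their far mode. The class with no far mode has at most $b_Sr_{\bar S}$ points. By Lemma 4.4 and $r_i\le r/r_i$, the class with far mode $i$ has at most

$$
\ell_i\,\frac{b_S}{r_S}\le\frac{\ell_i}{r_i}\,b_S\,r_{\bar S\setminus\{i\}}
$$

points. These bounds are distinct terms in the expansion of $\prod_i(r_i+b_i+\ell_i/r_i)$. Hence $m\le\prod_i\gamma_i$. The vector $x$ is therefore feasible for (3.1), and $\sum_ix_i\ge A$. If $c_0=r$, the result follows from (4.6) and Lemma 4.1.

Suppose instead that $c_0<r$. By part 1 of Lemma 4.4, the class $S=[d]$ is empty. So is the class $S=[d]\setminus\{i\}$ with far mode $i$, because there $r_S=r/r_i\ge r_i$. The term bounding each remaining class takes the summand $r_k$ from some factor $k$. Therefore

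$$
m\le\sum_kr_k\prod_{i\ne k}\gamma_i .
$$

Multiplying by $r$ shows that $x$ is also feasible for (4.5). So $\sum_ix_i\ge\max\{A,A'\}$, and (4.6) again gives the result. ∎

**Corollary 4.7.** *In the cubical case, suppose that*

$$
P<\frac N{dR}\qquad\text{or}\qquad m\ge dR\Big(m^{1/d}+\frac{R^{d-1}}d\Big)^{d-1}.
\tag{4.7}
$$

*Then every smooth algorithm with the large tensor evenly distributed has $W\ge\mathrm{LB}-dR^2$. The second condition holds whenever $m\ge(2^{d-1}d)^dR^{d^2-2d+2}$.*

*Proof.* The first condition makes (4.5) infeasible. For the second, Maclaurin's inequality gives $\sum_k\prod_{i\ne k}x_i\le d(\sum_ix_i/d)^{d-1}$. Thus $A'\ge d(mR^{d-2}/d)^{1/(d-1)}$. The second condition says exactly that this quantity is at least $dRm^{1/d}+R^d=A+r$. For the last claim, bound the sum in parentheses by twice its larger term, and use $d^2-2d+2\ge d$. ∎

## 5. Parallel Algorithm for Multi-TTM

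In this section, all dimensions and $P$ are powers of two. The algorithm contracts a set $S$ of modes at once, using the scheme of [2] with a stationary input tensor (see also [17]). It then contracts the other modes one at a time, changing the layout before each.

The first phase uses a grid with a dimension $p_i\le n_i/r_i$ for each $i\in S$, and one further dimension $p_0=P/p_S\le n_{\bar S}$. All grid dimensions are powers of two. The data are laid out as follows.

- The tensor $\mathcal X$ is cut into $P$ equal blocks. Mode $i\in S$ is cut into $p_i$ parts. The modes in $\bar S$ are merged into one mode, which is cut into $p_0$ parts.
- For $i\in S$, each of the $p_i$ row blocks of $\mathbf A^{(i)}$ is spread over the $P/p_i$ processors with the corresponding grid coordinate.
- For $i\notin S$, let $h_i=\max\{r_i,n_i/P\}$. The processors form $n_i/h_i$ teams of size $Q_i=Ph_i/n_i$. The $j$th block of $h_i$ rows of $\mathbf A^{(i)}$ is spread over team $j$.

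**Algorithm 5.1 (Hybrid Multi-TTM, compression).**

1. For each $i\in S$, All-Gather the row block of $\mathbf A^{(i)}$ among the processors that share it.
2. Multiply the local block of $\mathcal X$ by the transposed row blocks in all modes of $S$.
3. Reduce-Scatter the result among the $p_S$ processors with the same $0$th coordinate.
4. For each $i\notin S$ in turn:
   - (a) Cut the mode-$i$ unfolding of the current tensor into row blocks of height $h_i$ and into $Q_i$ equal column blocks. If there are fewer than $Q_i$ columns, use one block per column. Send tile $(j,k)$ to member $k$ of team $j$.
   - (b) All-Gather the row block of $\mathbf A^{(i)}$ within each team, and multiply each tile by its transpose.
   - (c) For each $k$, Reduce-Scatter the products among the $k$th members of the teams.

For decompression, gather the same matrix blocks and apply the transposes of the tensor operations in reverse order. Each Reduce-Scatter becomes an All-Gather, and the communication bounds below are unchanged.

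### 5.1. Cost Analysis

With ring algorithms [7], an All-Gather or Reduce-Scatter on an array of $w$ words makes each processor send at most $w$ words and receive at most $w$ words. A collective on one processor is free.

Let $w=r_Sn_{\bar S}/p_0$ be the size of the local result in line 2, and let $L=\max\{w,r_{\max}^2\}$. Lines 1 and 3 cost at most

$$
2\sum_{i\in S,\ p_i<P}\frac{n_ir_i}{p_i}+2w .
$$

After line 3, the tensor has at most $wP$ entries, and each processor holds at most $L$ of them. We check that every iteration of line 4 preserves both properties and costs at most $6L$.

Suppose the current tensor has $t\le wP$ entries. If $Q_i=1$, a tile has $t/P\le L$ entries and the matrix does not move. If $Q_i>1$, then $h_i=r_i$. A tile then has $\max\{r_i,t/P\}\le L$ entries, and a matrix block has $r_i^2\le L$ entries. In both cases the local product is no larger than the tile, because $r_i\le h_i$. Each of (a), (b), and (c) therefore costs at most $2L$, and both properties persist. Altogether,

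$$
W\le2\Big(\sum_{i\in S,\ p_i<P}\frac{n_ir_i}{p_i}+w\Big)+6d\max\{w,r_{\max}^2\}.
\tag{5.1}
$$

Since $p_i\le n_i/r_i$, the local tensor never grows in line 2, so $w\le m$. Performing line 2 as a sequence of local TTMs gives $O(dr_{\max}(m+r_{\max}))$ arithmetic operations per processor in total. In the cubical case with $m\ge R$, this is within a factor $O(d)$ of the work of the first TTM alone.

### 5.2. Selection of $S$ and $p_i$

**Theorem 5.2.** *Let $r_i\le n_i$ and $2\le P\le n$, with all these numbers powers of two. For some choice of $S$ and of the grid, Algorithm 5.1 has*

$$
W\le14\,\Phi+6d\max\{2\Phi,\ r_{\max}^2\}.
$$

*Proof.* Take a minimizer of (1.1) with $|S|$ as small as possible. If $p_i>n_i/r_i$, removing $i$ from $S$ does not increase the objective. Hence $p_i\le n_i/r_i$ for all $i\in S$. Comparison with $S=\emptyset$ gives $r_S\le\Phi\le m$.

We first make the $p_i$ powers of two. If all $p_i\le P/2$, round each one down. The new value of $n_ir_i/p_i$ is at most four times the old value of $n_ir_i(1/p_i-1/P)$, and the last term of (1.1) does not increase.

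Otherwise the largest value $p_j$ exceeds $P/2$. Replace it by $P$, and replace the others by $1$. We still have $p_j\le n_j/r_j$, since $n_j/r_j$ is a power of two. The other old values satisfied $p_i<2$ and $p_i\le\sqrt P$, so

$$
n_ir_i\le\frac{2}{1-2^{-1/2}}\,n_ir_i\Big(\frac1{p_i}-\frac1P\Big)\le7\,n_ir_i\Big(\frac1{p_i}-\frac1P\Big).
$$

The last term of (1.1) at most doubles.

Next, while $p_0=P/p_S$ exceeds $n_{\bar S}$, double some $p_i$ with $p_i<n_i/r_i$. Such an $i$ exists, since otherwise $p_0=Pr_S/n_S\le n_{\bar S}$ by $r_S\le m$. Doubling decreases the matrix terms and leaves the last term of (1.1) equal to $r_S$.

The final grid is valid, and the last term of (1.1) equals $w$. We have $w\le2\Phi$, and the parenthesis in (5.1) is at most $7\Phi$. ∎

Let $W^*$ be the least cost of a smooth algorithm, over all layouts allowed in Section 3.1.

**Corollary 5.3.** *Under the assumptions of Theorem 5.2,*

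$$
\Phi\lesssim W^*\lesssim\Phi+r_{\max}^2 .
$$

*If $r_{\max}/r_{\min}$ is bounded and $P\le n/r_{\max}^2$, then $W^*=\Theta(\Phi)$, with constants depending only on $d$ and that bound.*

*Proof.* The first claim combines Theorems 4.5 and 5.2. For the second, it suffices to show that $\Phi\ge\frac12\min\{m,r_{\min}^2\}$.

The last term of (1.1) equals $m$ if $S=\emptyset$, and it is at least $r_{\min}^2$ if $|S|\ge2$. Let $S=\{i\}$. If $p_i>P/2$, the last term is at least $r_in_{\bar S}/2\ge r_{\min}^2/2$. Otherwise the objective is at least

$$
\frac{n_ir_i}{2p_i}+\frac{mr_ip_i}{n_i}\ge r_i\sqrt{2m}\ge\min\{m,r_i^2\}.\qquad∎
$$

## 6. Comparison with Atomic and TTM-in-Sequence Algorithms

In this section the tensors are cubical, $d$ is fixed, and $N$, $R$, and $P$ are powers of two. Recall that $m=N^d/P$.

### 6.1. Optimal Cost for Cubical Tensors

**Corollary 6.1.** *If $2\le P\le N^d/R^2$, then $W^*=\Theta(\min_{0\le s\le d}\Phi_s)$, where*

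$$
\Phi_s=R^s+(mR^{2s})^{1/(s+1)}+m(R/N)^s\quad(s<d),\qquad \Phi_d=R^d+Rm^{1/d}.
$$

*Proof.* By Corollary 5.3, it suffices to evaluate (1.1) for each size $s=|S|$. The case $s=0$ is immediate.

For $s\ge1$, omitting the terms $-NR/P$ changes the objective by a bounded factor. Indeed, when $s=1$ the last term of (1.1) is at least $NR/P$. When $s\ge2$, some $p_i\le\sqrt P$, and its term is at least $(\sqrt2-1)NR/P$.

By the arithmetic-geometric mean inequality, we may then take all $p_i$ equal to $N/b$. It remains to minimize

$$
sbR+\max\{R^s,\ m(R/b)^s\}\qquad\text{over}\qquad NP^{-1/s}\le b\le N .
$$

For $s=d$, the best choice is $b=m^{1/d}$. For $s<d$, the quantities $bR$ and $m(R/b)^s$ are equal at

$$
b^*=(mR^{s-1})^{1/(s+1)}\ge NP^{-1/s},
$$

where their common value is $(mR^{2s})^{1/(s+1)}$. Each of the three terms of $\Phi_s$ is thus a lower bound on the objective. The choice $b=\min\{b^*,N\}$ gives $O(\Phi_s)$. ∎

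For $d=3$ and $R\le P\le N^3/R^2$, we have $\Phi_2=\Theta(R^{4/3}m^{1/3})$, and $\Phi_0$ and $\Phi_1$ are at least this large. There are three regimes.

| Range of $P$ | Order of $W^*$ | Modes contracted at once |
|---|---|---|
| $P\le N^3/R^6$ | $NR/P^{1/3}$ | 3 |
| $N^3/R^6\le P\le N^3/R^5$ | $R^3$ | 3 |
| $N^3/R^5\le P\le N^3/R^2$ | $NR^{4/3}/P^{1/3}$ | 2 |

### 6.2. Separation from Both Earlier Approaches

By a *classical TTM-in-Sequence* algorithm we mean one that performs each TTM as a load balanced classical matrix multiplication, starting and ending with one copy of its data.

**Corollary 6.2.** *Let $d\ge3$, $R\ge2$, $N=R^d$, and $P=R^{d^2-2d+2}$. For compression, every load balanced atomic algorithm and every classical TTM-in-Sequence algorithm communicates $\Omega(R^d)$ words. In contrast, $W^*=\Theta(R^{e_d})$, where*

$$
e_d=\min_{2\le s<d}\ \max\Big\{s,\ 2+\frac{2d-4}{s+1}\Big\}.
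$$

*We have $e_d<d$, $e_3=8/3$, and $e_d=\sqrt{2d}+O(1)$.*

*Proof.* Here $m=R^{2d-2}$ and $P<n/r$, so $\mathrm{LB}\ge R^d/2$. For the first TTM of a sequence, apply Lemma 3.4 with $(a,b,c)=(N^{d-1},N,R)$. It gives at least $2R^d-R^{d-1}-NR/P\ge R^d$ words.

Now substitute into Corollary 6.1. The values $\Phi_0$, $\Phi_1$, and $\Phi_d$ are at least $R^d$. For $2\le s<d$ we have $m(R/N)^s\le1$, and the other two terms of $\Phi_s$ have the exponents displayed. Taking $s=2$ shows that $e_d\le(2d+2)/3<d$. Balancing the two exponents gives $e_d=\sqrt{2d}+O(1)$. ∎

### 6.3. Range of Validity of the Atomic Bound

Corollary 4.7 shows that the bound of [2] survives, up to the term $dR^2$, when $P$ is below a constant multiple of

$$
P^*=\max\{N/R,\ N^d/R^{d^2-2d+2}\}.
$$

For example, take $d=3$, $N=2^{12}$, and $R=2^4$, one of the cases studied in [2]. Condition (4.7) holds for all $P\le2^{12}$. At $P=2^{12}$, the atomic bound is $16{,}335$ words, and our bound for all smooth algorithms is $15{,}567$ words.

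For $d\ge3$, the order of this threshold cannot be improved. Suppose that $R\to\infty$ and $P/P^*\to\infty$, with $P<(N/R)^d$. Each term of

$$
\Phi_{d-1}=R^{d-1}+(mR^{2d-2})^{1/d}+NR^{d-1}/P
$$

is then $o(R^d)$, whereas $\mathrm{LB}\ge R^d/2$. Hence $W^*=o(\mathrm{LB})$.

## 7. Conclusions

For Tucker-shaped problems with the large tensor evenly distributed and sizes that are powers of two, the optimal cost of a smooth Multi-TTM algorithm lies between constant multiples of $\Phi$ and $\Phi+r_{\max}^2$. When $\Phi\ge r_{\max}^2$, one joint contraction followed by single TTMs is optimal to within a factor depending on $d$. Recomputation, coding, and fast matrix multiplication cannot improve the order of communication in that range.

We do not determine the optimum when $\Phi$ is much smaller than $r_{\max}^2$. For cubical tensors this happens only when an $R\times R$ matrix is larger than a processor's share of the tensor, and we expect fast matrix multiplication to matter there. We have also not treated limited memory or problems that shrink some modes and expand others, and we have not optimized the dependence of $\varepsilon_d$ on $d$.

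## Appendix A. Proof of Lemma 4.1 for Digital Algorithms

Let $\pi$ attain $\kappa$, and let $c$ be the number of bits that it sends and receives. Choose a nonzero $\kappa\times\kappa$ minor $\Delta$ of its Jacobian block. Its degree is at most $d\kappa\le q/2$, so it is nonzero at some point over $\mathbb F_q$.

Let $y$ denote the $\kappa$ entries of $\theta$ that index the columns of $\Delta$. Fix the other entries of $\theta$ at their values at that point, and set $\mathcal X$ to zero outside $F_\pi$. Then

$$
\Psi=\langle x,\phi(y)\rangle,\qquad x=\mathcal X|_{F_\pi},\qquad \phi=\mathcal T|_{F_\pi}.
$$

Processor $\pi$ owns $x$, and the other party owns $y$.

Let $x$ be uniform. Independently, let $y$ be uniform on the set where $\Delta(y)\ne0$, which has at least $q^\kappa/2$ elements. Within this set, a solution of $\phi(y)=z$ is a nonsingular, and hence isolated, solution of $\kappa$ equations of degree at most $d+1$. Bézout's inequality gives

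$$
\delta:=\max_z\Pr[\phi(y)=z]\le2\Big(\frac{d+1}q\Big)^\kappa .
$$

Fix the shared randomness so that the algorithm is correct with probability at least $2/3$ under this distribution. The transcripts $\tau$ between the two parties partition the pairs $(x,y)$ into at most $2^c$ rectangles. Let $\lambda_\tau$ and $\lambda'_\tau$ be the probabilities of the two sides of rectangle $\tau$, so that $\sum_\tau\lambda_\tau\lambda'_\tau=1$.

On rectangle $\tau$, pairing the outputs with the auxiliary variables gives a value $f_\tau(x)+f'_\tau(y)$. This value equals $\Psi$ whenever the output is correct. For a nontrivial additive character $\chi$ of $\mathbb F_q$, it follows that

$$
\big|\mathbb E\,\chi\big(\Psi-f_\tau(x)-f'_\tau(y)\big)\big|\ge\tfrac23-\tfrac13=\tfrac13 .
$$

Let $h(y)=\chi(-f'_\tau(y))$ on the $y$-side of rectangle $\tau$, and let $h(y)=0$ elsewhere. By the Cauchy–Schwarz inequality and orthogonality of characters, the squared modulus of this rectangle's contribution is at most

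$$
\lambda_\tau\,\mathbb E_x\big|\mathbb E_y\,h(y)\chi(\langle x,\phi(y)\rangle)\big|^2
=\lambda_\tau\sum_z\big|\mathbb E_y\,h(y)\mathbf 1_{\phi(y)=z}\big|^2
\le\lambda_\tau\lambda'_\tau\,\delta .
$$

Summing over the rectangles gives

$$
\tfrac13\le\sum_\tau\sqrt{\lambda_\tau\lambda'_\tau\delta}\le\sqrt{2^c\delta}.
$$

Therefore $c\ge\kappa\log_2\frac q{d+1}-\log_218$, and $\log_218<5$. ∎
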